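# ON THE MINIMAX COMPLETION OF THE HESSIAN IN SEPARABLE NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a separable nonlinear least squares problem, the first derivatives of the model determine all but one block of the Hessian. Liu and Yuan filled this block in two ways and recovered the local rates of the variable projection methods of Kaufman and of Golub and Pereyra. We ask which fillings are never slower than the Gauss-Newton method, and which one is the best. Consider a stationary point with nonzero residual and full rank Jacobian. The symmetric fillings that are at least as fast as Gauss-Newton, whenever its rate is below one, form an interval in the positive semi-definite order. The Golub-Pereyra choice is the upper end and Kaufman's is the midpoint. For every bound below one on the Gauss-Newton rate, the lower end minimizes the worst-case local rate among all symmetric matrices built from the same first derivatives, although it is not the fastest on every problem. For data with Gaussian noise, under smoothness and identifiability assumptions, we bound its rate and the estimation error by the same quantity, provided that this quantity is small. The constants do not depend on the dimensions. In an example with many right-hand sides, its rate tends to zero while the three classical rates tend to one.

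*Mathematics subject classification:* 65K05, 65H10, 62J02.

*Key words:* Separable nonlinear least squares problem, Variable projection method, Gauss-Newton method, Matrix completion, Asymptotic convergence rate, Multiple right-hand sides.

## 1. Introduction

We study the local speed of Newton-type methods for the separable problem

$$\min_{a\in R^p,\ b\in R^q}\ \psi(a,b)=\frac12\|\varphi(a,b)\|^2,\qquad \varphi(a,b)=y(b)-\Phi(b)a,\tag{1.1}$$

where $y:R^q\to R^m$ and $\Phi:R^q\to R^{m\times p}$ are twice continuously differentiable. We write $x=(a,b)$ and $n=p+q$. If $\Phi(b)$ has rank $p$, the best linear variables are $\hat a(b)=\Phi(b)^+y(b)$, and (1.1) reduces to the minimization of

$$f(b)=\frac12\|P^\perp(b)y(b)\|^2,\qquad P=\Phi\Phi^+,\quad P^\perp=I-P.\tag{1.2}$$

Golub and Pereyra [6] applied the Gauss-Newton method to (1.2). Their approximation to $\nabla^2f$ is a sum $K+C$ of two positive semi-definite matrices, which are defined in Section 2. Kaufman [7] kept only $K$. Ruhe and Wedin [12] showed that both variants converge asymptotically at least as fast as the Gauss-Newton method for (1.1). Osborne [10] showed that these methods approach second order convergence as the amount of data grows, the number of parameters being fixed. Exact second derivatives are used by Borges [2], and secant corrections by Chen et al. [3].

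Liu and Yuan [8] noticed that only the $(b,b)$ block of $\nabla^2\psi$ involves second derivatives of $y$ and $\Phi$. They proposed two replacements for this block, and obtained unseparated methods with the rates of Kaufman and of Golub and Pereyra. Related correspondences are given by Shearer and Gilbert [13].

However, any symmetric matrix can be put in the missing block. Each choice amounts to an approximation $M$ to $\nabla^2f$, and the works above compare only a few of them. Which choices are guaranteed not to lose to the Gauss-Newton method, and is one of them optimal?

We answer these questions at a stationary point with nonzero residual, full rank Jacobian and $C\prec K$. The last condition is necessary for the Gauss-Newton rate to be less than one.

- A choice $M$ is at least as fast as Gauss-Newton, for all second derivatives that give a Gauss-Newton rate below one, if and only if $K-C\preceq M\preceq K+C$ (Theorem 3.1).
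- For every bound $r<1$ on the Gauss-Newton rate, the choice $M=K-C$ has the smallest worst-case rate among all symmetric $n\times n$ matrices that depend only on values and first derivatives at the point. We compute this rate exactly (Theorem 3.2).

We then consider smooth, identifiable models with a signal of norm one and Gaussian noise of level $\sigma$. If $\epsilon=\sigma\sqrt q+\sigma^2\sqrt{pq}$ is small, then at any fixed confidence level both the estimation error and the rate for $K-C$ are $O(\epsilon)$, uniformly in $m$, $p$ and $q$ (Theorem 3.3). Thus a large sample result like Osborne's holds for $K-C$ with a growing number of linear variables. We show that it fails for $K$ and $K+C$.

The formula $K-C$ itself is not new. For weighted low-rank approximation, Terray [15] obtains it by dropping terms from the reduced Hessian, and argues that it should perform similarly to the classical matrices or better. The limit of the reduced Hessian for many right-hand sides is also known in array processing [14]. To our knowledge, the characterization, the optimality theorem and the dimension-free rate have not been given before.

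Section 2 describes the completions of the Hessian and the resulting method. The theorems are proved in Section 3. Section 4 works out two examples, and the last section discusses the limits of the results.

## 2. Completions of the Hessian

We first write all fillings of the missing block in a common form. Norms are Euclidean or spectral unless marked otherwise, and $\Phi$ has rank $p$.

### 2.1. The missing block

Let $J=(\varphi_a,\varphi_b)$ be the Jacobian of $\varphi$, so that $\varphi_a=-\Phi$. Then

$$\nabla^2\psi=G+S,\qquad G=J^TJ,\qquad S=\begin{pmatrix}0&W\\W^T&X\end{pmatrix}.\tag{2.1}$$

The $j$th column of $W$ is $-(\partial\Phi/\partial b_j)^T\varphi$, and $X=\sum_i\varphi_i\nabla^2_{bb}\varphi_i$. Only $X$ requires second derivatives. Following [8], put $\varphi_C=(\varphi_a^+)^TW$. We also define

$$A=\varphi_a^T\varphi_a,\qquad U=\varphi_a^T\varphi_b+W,\qquad K=\varphi_b^TP^\perp\varphi_b,\qquad C=\varphi_C^T\varphi_C=W^TA^{-1}W,$$

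$$D=K-C,\qquad Z=X-\varphi_b^T\varphi_C-\varphi_C^T\varphi_b.\tag{2.2}$$

A *completion* is a symmetric matrix whose first block row agrees with that of $\nabla^2\psi$. Every completion has the form

$$H[M]=\begin{pmatrix}A&U\\U^T&U^TA^{-1}U+M\end{pmatrix}\tag{2.3}$$

for a unique symmetric $M$. Since $U=\varphi_a^T(\varphi_b+\varphi_C)$ and $P\varphi_C=\varphi_C$, we have $U^TA^{-1}U=(\varphi_b+\varphi_C)^TP(\varphi_b+\varphi_C)$. Expanding this product gives

$$\nabla^2\psi=H[D+Z].\tag{2.4}$$

In particular $\nabla^2f=D+Z$ when $a=\hat a(b)$. The two matrices recommended in [8] are

$$H^{(1)}=H[K],\qquad H^{(2)}=H[K+C].$$

These two have a simple interpretation. Let $\Pi=(I_p,0)^T$ and $Y=\nabla^2\psi\,\Pi$, so that $Y$ consists of the known columns of the Hessian. Block multiplication shows that

$$H^{(1)}=G-G\Pi A^{-1}\Pi^TG+YA^{-1}Y^T,$$

$$H^{(2)}=(I-YA^{-1}\Pi^T)G(I-\Pi A^{-1}Y^T)+YA^{-1}Y^T.$$

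Hence Kaufman's method corresponds to a block BFGS update of $G$, and the Golub-Pereyra method to a block DFP update.

### 2.2. Local rates

Let $x^*$ be a stationary point, and let $H(x)$ be symmetric, continuous and nonsingular near $x^*$. The map $x\mapsto x-H(x)^{-1}\nabla\psi(x)$ has derivative $I-H^{-1}\nabla^2\psi$ at $x^*$. We call the spectral radius of this derivative the *rate* $\rho(H)$. If $\rho(H)<1$, the iteration converges locally with root convergence factor $\rho(H)$; see [9, Chapter 10]. A smaller rate means faster convergence.

For $H\succ0$ and $r\ge0$,

$$\rho(H)\le r\iff(1-r)H\preceq\nabla^2\psi\preceq(1+r)H.\tag{2.5}$$

If $\nabla^2\psi\succ0$ and $\rho(H)<1$, then $H\succ0$ holds automatically. Indeed, the symmetric matrix $(\nabla^2\psi)^{1/2}H^{-1}(\nabla^2\psi)^{1/2}$ then has positive eigenvalues.

The matrix

$$T=\begin{pmatrix}I&-A^{-1}U\\0&I\end{pmatrix}\quad\text{satisfies}\quad T^TH[M]T=\operatorname{diag}(A,M)\tag{2.6}$$

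for every $M$. So $\rho(H[M])$ is the spectral radius of $I-M^{-1}(D+Z)$, and for $M\succ0$,

$$\rho(H[M])\le r\iff(1-r)M\preceq D+Z\preceq(1+r)M.\tag{2.7}$$

The separated iteration $b\mapsto b-M^{-1}\nabla f(b)$ has the same rate.

### 2.3. A third completion

Liu and Yuan obtain $H^{(2)}$ by adding $\varphi_C^T\varphi_C$ to the last block of $H^{(1)}$. We subtract it:

$$H^{(3)}=H[K-C]=\begin{pmatrix}\varphi_a^T\varphi_a&\varphi_a^T(\varphi_b+\varphi_C)\\(\varphi_b+\varphi_C)^T\varphi_a&\varphi_b^T\varphi_b+\varphi_b^T\varphi_C+\varphi_C^T\varphi_b\end{pmatrix}.\tag{2.8}$$

This matrix is formed from the same quantities as $H^{(2)}$. It can be indefinite, but we shall see that it is positive definite near every stationary point where the Gauss-Newton rate is below one.

**Algorithm 2.1.** (Minimax Completion Method: Local Version)

**Step 1** *Given $x_0$ and a tolerance, set $k:=0$.*

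**Step 2** *In the separated form, replace $a_k$ by $\hat a(b_k)$. Stop if $\|\nabla\psi(x_k)\|$ is below the tolerance.*

**Step 3** *Compute $K$ and $C$ at $x_k$. Set $M_k=K-C$ if this matrix is positive definite, and $M_k=K$ otherwise.*

**Step 4** *Set $x_{k+1}=x_k-H[M_k]^{-1}\nabla\psi(x_k)$ and $k:=k+1$. Go to* Step 2.

In the separated form, the update of the nonlinear variables is $b_{k+1}=b_k-M_k^{-1}\nabla f(b_k)$.

## 3. Convergence Analysis

In Sections 3.1 and 3.2, all matrices are evaluated at a stationary point $x^*=(a^*,b^*)$ where $J$ has full column rank. Thus $G\succ0$ and $K\succ0$. Let $\underline c$ and $\overline c$ be the smallest and largest eigenvalues of $K^{-1}C$.

Let $\mathcal F$ be the class of all problems (1.1) whose functions $y$ and $\Phi$ have the given values and first derivatives at $b^*$. These problems share the stationary point $x^*$ and the matrices $G$, $W$, $K$ and $C$. A method that uses only first order information at $x^*$ cannot distinguish them.

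### 3.1. Completions that are never slower than Gauss-Newton

The equivalence in the next lemma is a special case of the norm-preserving extension theorem of Krein and of Davis, Kahan and Weinberger [4]. A related scalar relation underlies the analysis in [12].

**Lemma 3.1.** *For $r>0$, put $R_r=rK-C/r$. The following conditions are equivalent:*

$$\rho(G)\le r;\tag{3.1}$$

$$-R_r\preceq Z\preceq R_r;\tag{3.2}$$

$$(1-r)(K+C/r)\preceq D+Z\preceq(1+r)(K-C/r).\tag{3.3}$$

*If $\varphi(x^*)\ne0$, then every symmetric matrix occurs as $Z$ for some problem in $\mathcal F$.*

*Proof.* With $T_0=\begin{pmatrix}I&-\varphi_a^+\varphi_b\\0&I\end{pmatrix}$ we have

$$T_0^T(rG\pm S)T_0=\begin{pmatrix}rA&\pm W\\\pm W^T&rK\pm Z\end{pmatrix}.$$

Condition (3.1) says that both matrices are positive semi-definite. Their Schur complements are $R_r\pm Z$, which gives (3.2). Adding $D$ to (3.2) gives (3.3).

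For a symmetric $\Omega$, add to $y(b)$ the vector

$$v(b)=\frac12(b-b^*)^T\Omega(b-b^*)\,\frac{\varphi(x^*)}{\|\varphi(x^*)\|^2}.$$

The new problem belongs to $\mathcal F$, and its matrix $Z$ has increased by $\Omega$. □

If $a^*\ne0$, one can instead subtract $v(b)a^{*T}/\|a^*\|^2$ from $\Phi(b)$. The results below then also hold within the class of problems with constant $y$.

Condition (3.2) forces $R_r\succeq0$. Therefore

$$\rho(G)^2\ge\overline c,\tag{3.4}$$

and $\rho(G)<1$ implies $C\prec K$.

**Theorem 3.1.** *Assume that $\varphi(x^*)\ne0$ and $C\prec K$. Let $M$ be symmetric and nonsingular.*

*(a) The inequality $\rho(H[M])\le\rho(G)$ holds for every problem in $\mathcal F$ with $\rho(G)<1$ if and only if*

$$K-C\preceq M\preceq K+C.\tag{3.5}$$

*(b) It holds for every problem in $\mathcal F$ with $\nabla^2\psi(x^*)\succ0$ if and only if $K\preceq M\preceq K+C$.*

*Proof.* (a) Assume (3.5), so that $M\succ0$. Let $\rho(G)<r<1$. Then

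$$M\preceq K+C\preceq K+C/r,\qquad K-C/r\preceq K-C\preceq M.$$

Hence (3.3) gives $(1-r)M\preceq D+Z\preceq(1+r)M$. By (2.7), $\rho(H[M])\le r$. Now let $r$ decrease to $\rho(G)$.

Conversely, suppose that the inequality holds, and take $\sqrt{\overline c}<r<1$. Then $R_r\succ0$. By Lemma 3.1, $\mathcal F$ contains problems with $Z=-R_r$ and with $Z=R_r$, and both have $\rho(G)\le r$. Their Hessians are positive definite and $\rho(H[M])\le r<1$, so $M\succ0$. Applying (2.7) to the first problem gives $M\preceq K+C/r$. Applying it to the second gives $K-C/r\preceq M$. Letting $r\to1$ proves (3.5).

(b) Let $K\preceq M\preceq K+C$. By (a), we need only consider problems with $r=\rho(G)\ge1$. For these, (3.3) and $\nabla^2\psi\succ0$ give

$$(1-r)M\preceq0\prec D+Z\preceq(1+r)K\preceq(1+r)M,$$

so $\rho(H[M])\le r$.

Conversely, the property in (b) implies that in (a), and hence $0\prec M\preceq K+C$. For $r\ge1$, take $Z=R_r$. Then $D+Z=(1+r)(K-C/r)\succ0$ and $\rho(G)\le r$. By (2.7), $K-C/r\preceq M$. Let $r\to\infty$. □

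Part (b) shows that the two classical methods are the extreme choices when divergent Gauss-Newton iterations are included in the comparison. The segment joining them is the analogue of Fletcher's convex class of updates [5]. When only Gauss-Newton rates below one are compared, the admissible interval is twice as large.

### 3.2. The optimal completion

Suppose that $D\succ0$, and put $\theta=\rho(H^{(3)})$. By (2.7), $\theta$ is the least number such that $-\theta D\preceq Z\preceq\theta D$.

We call two problems in $\mathcal F$ *twins* if their matrices $Z$ are opposite. Twins have the same $\theta$, and by (3.2) they have the same Gauss-Newton rate.

This symmetry has a meaning for the data. Replacing $y$ by $y-2\varphi(x^*)$ reverses the residual, preserves $K$ and $C$, and changes $Z$ to $-Z$. This is the mirror problem used by Bock [1] to interpret the Gauss-Newton rate. For $G$ and for $H^{(1)},H^{(2)},H^{(3)}$, the rate on a twin equals the rate on the mirror problem.

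**Theorem 3.2.** *Assume that $\varphi(x^*)\neq0$ and $C\prec K$.*

*(a) Consider twins with $\rho(G)<1$. Every nonsingular symmetric $n\times n$ matrix $H$, whether or not it is a completion, has rate at least $\theta$ on one of them. The matrix $H^{(3)}$ is the only one whose larger rate equals $\theta$ for all such pairs.*

*(b) Let $0<r<1$ and $r^2\ge\overline c$, and let $\mathcal F_r$ consist of the problems in $\mathcal F$ with $\rho(G)\le r$. Then*

$$\min_{H=H^T,\ \det H\neq0}\ \max_{\mathcal F_r}\rho(H)=\max_{\mathcal F_r}\rho(H^{(3)})=\frac{r^2-\underline c}{r(1-\underline c)}.\tag{3.6}$$

*Moreover, for $-1\le t\le1$,*

$$\max_{\mathcal F_r}\rho(H[K+tC])=1-(1-r)\frac{1+\underline c/r}{1+t\underline c}.\tag{3.7}$$

*Proof.* (a) The two Hessians are $N_\pm=H[D\pm Z]$, and both are positive definite. Let $w$ be the larger of the two rates of $H$. Theorem 3.1 gives $\theta<1$, so we may assume $w<1$. Then $H\succ0$, and (2.5) gives

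$$(1-w)N_\pm\preceq(1-w)(1+w)H\preceq(1+w)N_\mp.$$

Apply the congruence (2.6) and take the last diagonal block. We obtain

$$(1-w)(D\pm Z)\preceq(1+w)(D\mp Z),$$

which is $\pm Z\preceq wD$. Hence $\theta\le w$.

For uniqueness, take $Z=0$. Then $\rho(G)<1$ by Lemma 3.1, and $\theta=0$. By (2.5), rate zero forces $H=\nabla^2\psi=H^{(3)}$.

(b) The class $\mathcal F_r$ contains the twins of each of its members. So the first equality in (3.6) follows from (a).

Let $M=K+tC$. On $\mathcal F_r$, the matrix $Z$ ranges over the whole interval (3.2). By (2.7), the maximal rate is the least $w$ such that

$$R_r+(M-D)\preceq wM,\qquad R_r-(M-D)\preceq wM.$$

Since $M\succeq D$, the first inequality implies the second. Diagonalizing $K$ and $C$ simultaneously, we find that $w$ is the maximum of

$$1-(1-r)\frac{1+c/r}{1+tc}$$

over the eigenvalues $c$ of $K^{-1}C$. This expression decreases with $c$, because $t<1/r$. This proves (3.7), and $t=-1$ gives the value in (3.6). □

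If $\underline c>0$, the right side of (3.7) increases strictly with $t$. In the worst case, $H^{(3)}$ is then strictly better than Kaufman's method, which is strictly better than that of Golub and Pereyra. For example, if $C=r^2K$, the rates of $G$, $H^{(2)}$, $H^{(1)}$ and $H^{(3)}$ on $\mathcal F_r$ are

$$r,\qquad\frac{2r^2}{1+r^2},\qquad r^2,\qquad0.$$

Tuning the step length does not displace $K-C$. With the best constant step length, the separated iteration has rate $(\chi-1)/(\chi+1)$. Here $\chi=\operatorname{cond}(M^{-1}\nabla^2f)$ is the ratio of the extreme eigenvalues. The matrix $D$ minimizes the mean of $\log\chi$ over each pair of twins.

**Proposition 3.1.** *Assume that $D\succ0$ and $\theta<1$. Over all $M\succ0$, the product*

$$\operatorname{cond}\big(M^{-1}(D+Z)\big)\,\operatorname{cond}\big(M^{-1}(D-Z)\big)$$

*attains its minimum at $M=D$.*

*Proof.* Let $\alpha_\pm M\preceq D\pm Z\preceq\beta_\pm M$ with the best constants. If $Zu=zDu$ and $u\neq0$, then

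$$\frac{\alpha_+}{\beta_-}\le\frac{u^T(D+Z)u}{u^T(D-Z)u}=\frac{1+z}{1-z}\le\frac{\beta_+}{\alpha_-}.$$

Taking the largest and smallest such $z$ gives

$$\frac{\beta_+\beta_-}{\alpha_+\alpha_-}\ge\frac{1+z_{\max}}{1+z_{\min}}\cdot\frac{1-z_{\min}}{1-z_{\max}}.$$

The right side is the value of the product at $M=D$. □

The next result compares the methods on a single problem. It applies even when $\underline c=0$, in which case (3.6) shows no gain.

**Proposition 3.2.** *Assume that $D\succ0$ and $\theta<1$, and let $\nu=\lambda_{\max}(D^{-1}C)$. Then*

$$\frac{1-\theta}{1+\nu}\le1-\rho(G)^2\le\frac1{1+\nu},\tag{3.8}$$

$$\frac{1-\theta}{1+j\nu}\le1-\rho(H^{(j)})\le\frac{1+\theta}{1+j\nu},\qquad j=1,2.\tag{3.9}$$

*Proof.* Since $\overline c=\nu/(1+\nu)$, the upper bound in (3.8) is (3.4). Take any $r\in(0,1)$ with $1-r^2\le(1-\theta)/(1+\nu)$. As $K\preceq(1+\nu)D$, we have

$$rR_r=D-(1-r^2)K\succeq\theta D.$$

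Hence $R_r\succeq\theta D\succeq\pm Z$, and $\rho(G)\le r$ by Lemma 3.1. This proves the lower bound.

For (3.9), let $M=D+jC$. The eigenvalues of $M^{-1}D$ are at most one, and the smallest is $\mu=1/(1+j\nu)$. Also $(1-\theta)D\preceq D+Z\preceq(1+\theta)D$. So the extreme eigenvalues of $M^{-1}(D+Z)$ satisfy

$$(1-\theta)\mu\le\lambda_{\min}\le(1+\theta)\mu,\qquad 2-\lambda_{\max}\ge1-\theta\ge(1-\theta)\mu.$$

Finally, $1-\rho(H^{(j)})=\min\{\lambda_{\min},2-\lambda_{\max}\}$. □

### 3.3. Noisy data and many linear variables

By Proposition 3.2, the gain is large when $\theta$ is small and $\nu$ is large. We now show how noise produces this situation.

**Assumption 3.1.** *The data $y=s+\sigma\xi$ do not depend on $b$. Here $\sigma>0$, the vector $\xi$ is standard Gaussian in $R^m$, and $s$ is a unit vector in the range of $\Phi(b^0)$. On a neighbourhood of $\mathcal B=\{b:\|b-b^0\|\le1\}$, the function $\Phi$ is three times continuously differentiable and has rank $p$. There are constants $L,\kappa>0$ such that, for all $b\in\mathcal B$ and all unit vectors $u,u_1,u_2,u_3$,*

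$$\|P^{(j)}(b)[u_1,\dots,u_j]\|\le L\quad(j=1,2,3),\qquad\|P'(b^0)[u]\,s\|^2\ge\kappa.$$

Define symmetric matrices $K_0$ and $\Gamma(b)$ by

$$u^TK_0u=\|P'(b^0)[u]\,s\|^2,\qquad u^T\Gamma(b)u=\frac12\|P'(b)[u]\|_F^2.$$

Thus $K_0\succeq\kappa I$ is Kaufman's matrix without noise. The matrix $\Gamma$ involves a Frobenius norm and can be of order $p$. We write $K(b)$, $C(b)$ and $D(b)$ for the values at $(\hat a(b),b)$. For $\delta\in(0,1)$, put

$$h=q+\ln(1/\delta),\qquad\epsilon=\sigma\sqrt h+\sigma^2\sqrt{ph}.\tag{3.10}$$

The next lemma shows that noise adds the same bias $\sigma^2\Gamma$ to $K$ and to $C$, and no such bias to the Hessian.

**Lemma 3.2.** *Let Assumption 3.1 hold and let $\epsilon\le1$. There is a constant $\gamma_1$, depending only on $L$, such that with probability at least $1-\delta$ we have $\|\nabla f(b^0)\|\le\gamma_1\epsilon$ and, for all $b\in\mathcal B$,*

$$\max\big\{\|\nabla^2f(b)-K_0\|,\ \|D(b)-K_0\|,\ \|C(b)-\sigma^2\Gamma(b)\|\big\}\le\gamma_1(\epsilon+\|b-b^0\|).\tag{3.11}$$

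*Proof.* The constants implied by $O(\cdot)$ in this proof depend only on $L$. Write $P_u=P'(b)[u]$ and $P_{uu}=P''(b)[u,u]$. The derivative formula of [6] is

$$P_u=E_u+E_u^T,\qquad E_u=P^\perp\,\Phi'(b)[u]\,\Phi^+.$$

It gives $P^\perp P_u=E_u$ and $PP_u=E_u^T$. At $a=\hat a(b)$ we have $P^\perp\varphi_bu=-E_uy$ and $\varphi_Cu=E_u^Ty$. Therefore

$$u^T\nabla f,\qquad u^T\nabla^2f\,u,\qquad u^TKu,\qquad u^TCu$$

are the quadratic forms $y^TV_iy$ of the symmetric matrices

$$V_1=-\tfrac12P_u,\qquad V_2=-\tfrac12P_{uu},\qquad V_3=E_u^TE_u,\qquad V_4=E_uE_u^T.$$

Since $\operatorname{tr}P=p$ is constant,

$$\operatorname{tr}V_1=\operatorname{tr}V_2=0,\qquad\operatorname{tr}V_3=\operatorname{tr}V_4=u^T\Gamma(b)u.\tag{3.12}$$

Differentiating $P^2=P$ twice gives

$$P_{uu}=P_{uu}P+PP_{uu}+2P_u^2.\tag{3.13}$$

Hence each $V_i$ has rank at most $4p$. As a function of $\tau=(b,u)$ on $\mathcal T=\mathcal B\times\{\|u\|\le1\}$, each $V_i$ has norm $O(1)$ and Lipschitz constant $O(1)$.

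At $b=b^0$ we have $Ps=s$ and $E_u^Ts=0$. Using (3.13) for $V_2$, we get

$$s^TV_1s=s^TV_4s=0,\qquad s^TV_2s=s^TV_3s=u^TK_0u\qquad(b=b^0).\tag{3.14}$$

It remains to bound the fluctuations. For a symmetric $V$ of rank at most $8p$, let

$$\zeta(V)=y^TVy-s^TVs-\sigma^2\operatorname{tr}V=2\sigma s^TV\xi+\sigma^2(\xi^TV\xi-\operatorname{tr}V).$$

The Hanson-Wright inequality [11] states that, for an absolute constant $\gamma_0$ and every $w>0$,

$$|\xi^TV\xi-\operatorname{tr}V|\le\gamma_0(\|V\|_F\sqrt w+\|V\|w)$$

with probability at least $1-2e^{-w}$. Combine this with the Gaussian tail bound and with $\|V\|_F\le\sqrt{8p}\,\|V\|$. With probability at least $1-4e^{-w}$,

$$|\zeta(V)|\le O(1)\,\|V\|\,(\sigma\sqrt w+\sigma^2\sqrt{pw}+\sigma^2w).\tag{3.15}$$

We make this estimate uniform by the standard chaining argument. Measure distances in $\mathcal T$ by the larger of the distances in $b$ and in $u$. For $j\ge0$, choose a $2^{-j}$-net $\mathcal T_j\subset\mathcal T$ with at most $(3\cdot2^j)^{2q}$ points.

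At level $0$, consider the matrices $V_i(\tau)$ with $\tau\in\mathcal T_0$. At level $j\ge1$, consider the differences $V_i(\tau)-V_i(\tau')$, where $\tau\in\mathcal T_j$ and $\tau'\in\mathcal T_{j-1}$ are at distance at most $3\cdot2^{-j}$. Level $j$ contains at most $4(3\cdot2^j)^{4q}$ matrices, each of norm $O(2^{-j})$ and rank at most $8p$.

Apply (3.15) to them with $w=10(j+1)h$. Since $h\ge q\ge1$, the total probability of failure is at most

$$16\sum_{j\ge0}(3\cdot2^j)^{4q}e^{-10(j+1)h}\le16\sum_{j\ge0}e^{-5(j+1)h}\le e^{-h}\le\delta.$$

Every $V_i(\tau)$ is a telescoping sum with one term from each level, and $\zeta$ is linear. Also $\sigma^2h\le\epsilon^2\le\epsilon$. Outside the event of failure we therefore have

$$\max_i\ \sup_{\tau\in\mathcal T}|\zeta(V_i(\tau))|\le O(\epsilon)\sum_{j\ge0}2^{-j}(j+1)=O(\epsilon).$$

The lemma follows from this bound, (3.12), (3.14) and the Lipschitz continuity of the $V_i$. For $D=K-C$, the two traces in (3.12) cancel. □

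**Theorem 3.3.** *Let Assumption 3.1 hold. There are positive constants $\epsilon_0$, $\Delta$ and $\gamma$, depending only on $L$ and $\kappa$, such that the following statements hold with probability at least $1-\delta$ whenever $\epsilon\le\epsilon_0$.*

*(a) The function $f$ is strongly convex on $\|b-b^0\|\le2\Delta$. Its minimizer $b^*$ on this ball is stationary, and $\|b^*-b^0\|\le\gamma\epsilon$.*

*(b) From every starting point with $\|b_0-b^*\|\le\Delta$, the separated form of Algorithm 2.1 always uses $K-C$, and*

$$\|b_{k+1}-b^*\|\le\min\Big\{\frac12,\ \gamma\big(\epsilon+\|b_k-b^*\|\big)\Big\}\,\|b_k-b^*\|.\tag{3.16}$$

*(c) At $x^*=(\hat a(b^*),b^*)$ we have $\rho(H^{(3)})\le\gamma\epsilon$. With $\nu_0=\sigma^2\lambda_{\max}(K_0^{-1}\Gamma(b^*))$, each of the numbers*

$$(1+\nu_0)\big(1-\rho(G)^2\big),\qquad(1+\nu_0)\big(1-\rho(H^{(1)})\big),\qquad(1+2\nu_0)\big(1-\rho(H^{(2)})\big)$$

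*differs from one by at most $\gamma\epsilon$.*

*Proof.* We work on the event of Lemma 3.2, and $O(\cdot)$ now depends on $L$ and $\kappa$. Take

$$\Delta=\min\Big\{\frac12,\frac{\kappa}{40\gamma_1}\Big\},\qquad\epsilon_0\le\min\Big\{\Delta,\frac{\kappa\Delta}{2\gamma_1}\Big\}.$$

On $\|b-b^0\|\le2\Delta$, the right side of (3.11) is at most $\kappa/10$. Hence $\nabla^2f\succeq0.9\kappa I$ and $D\succeq0.9\kappa I$ on this ball. For such $b$,

$$\nabla f(b)^T(b-b^0)\ge0.9\kappa\|b-b^0\|^2-\gamma_1\epsilon\|b-b^0\|.$$

The right side is positive when $\|b-b^0\|\ge2\gamma_1\epsilon/\kappa$. So the minimizer satisfies $\|b^*-b^0\|<2\gamma_1\epsilon/\kappa\le\Delta$, and it is interior. This proves (a).

Let $e_k=b_k-b^*$ and $\|e_k\|\le\Delta$. Then

$$e_{k+1}=D(b_k)^{-1}\int_0^1\big(D(b_k)-\nabla^2f(b^*+te_k)\big)e_k\,dt.$$

By (3.11), the matrix in the integrand has norm at most $\kappa/5$. By (3.11) and (a), its norm is also $O(\epsilon+\|e_k\|)$. Since $\|D(b_k)^{-1}\|\le1/(0.9\kappa)$, statement (b) follows by induction.

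At $b^*$, the right side of (3.11) is $O(\epsilon)$. Thus $Z=\nabla^2f-D$ has norm $O(\epsilon)$, and $\theta=O(\epsilon)$. We decrease $\epsilon_0$ so that $\theta<1$. Since $K_0\succeq\kappa I$ and $\Gamma\succeq0$, we have, uniformly in $u$,

$$u^TDu=(1+O(\epsilon))\,u^TK_0u,$$

$$u^T(D+jC)u=(1+O(\epsilon))\,u^T(K_0+j\sigma^2\Gamma(b^*))u,\qquad j=1,2.$$

Maximizing the quotient over $u$ gives $1+j\nu=(1+O(\epsilon))(1+j\nu_0)$. Now (c) follows from Proposition 3.2. □

The two quantities in the theorem grow differently with $p$. If $q$ is fixed and $\Gamma$ is of order $p$, then $\nu_0$ is of order $\sigma^2p$, whereas $\epsilon$ is of order $\sigma^2\sqrt p$ or $\sigma$. In the whole range $p^{-1}\ll\sigma^2\ll p^{-1/2}$, the estimate is accurate and $\rho(H^{(3)})$ tends to zero, while the three classical rates tend to one.

## 4. Examples

The tables in this section evaluate the formulas proved above. They do not report computer experiments.

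**Problem 1.** (Two variables) Let

$$\varphi(a,b)=\Big(-a,\ -b,\ 1+\sqrt c\,ab+\tfrac12zb^2\Big)^T,\qquad0\le c<1.$$

The origin is stationary, with $K=1$, $C=c$ and $Z=z$. Hence

$$\rho(G)=\frac{|z|+\sqrt{z^2+4c}}2,\quad\rho(H^{(2)})=\frac{|z-2c|}{1+c},\quad\rho(H^{(1)})=|z-c|,\quad\rho(H^{(3)})=\frac{|z|}{1-c}.$$

Table 4.1: Rates for Problem 1 with $c=0.5$.

| $z$ | Gauss-Newton | Golub-Pereyra | Kaufman | $H^{(3)}$ |
|---|---|---|---|---|
| $-0.1$ | 0.759 | 0.733 | 0.600 | 0.200 |
| $0.1$ | 0.759 | 0.600 | 0.400 | 0.200 |
| $-0.4$ | 0.935 | 0.933 | 0.900 | 0.800 |
| $0.4$ | 0.935 | 0.400 | 0.100 | 0.800 |
| $0.6$ | 1.068 | 0.267 | 0.100 | 1.200 |

The first four rows form two pairs of twins. In each pair $H^{(3)}$ has the smallest maximum, but the fourth row shows that it need not win on both members. In the last row both $G$ and $H^{(3)}$ have rates above one, while the two variable projection methods converge.

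**Problem 2.** (One profile observed many times) We observe

$$y_i=a_i^0\phi(b^0)+\eta\xi_i,\qquad i=1,\dots,\ell,$$

where the $\xi_i$ are independent standard Gaussian vectors and $b$ is a scalar. The profile $\phi$ is a fixed curve of class $C^3$, normalized by $\|\phi(b)\|=\|\phi'(b)\|=1$. The signal-to-noise ratio of one observation is $\lambda=\|a^0\|^2/(\ell\eta^2)$.

Here $\Phi=I_\ell\otimes\phi$ and $p=\ell$. Dividing the data by $\|a^0\|$ does not change any rate. After this scaling, Assumption 3.1 holds with $\kappa=1$ and with $L$ independent of $\ell$. We have $\sigma^2=1/(\ell\lambda)$, $K_0=1$ and $\Gamma=\ell$. Therefore

$$\nu_0=\frac1\lambda,\qquad\epsilon=\sqrt{\frac h\ell}\Big(\frac1{\sqrt\lambda}+\frac1\lambda\Big).$$

For fixed $\lambda$ and $\ell\to\infty$, Theorem 3.3 gives the following limits in probability:

$$\rho(G)\to\frac1{\sqrt{1+\lambda}},\qquad\rho(H^{(2)})\to\frac2{2+\lambda},\qquad\rho(H^{(1)})\to\frac1{1+\lambda},\qquad\rho(H^{(3)})\to0.$$

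Table 4.2: Limiting rate $\rho$ / least $k$ with $\rho^k\le10^{-10}$ for Problem 2.

| $\lambda$ | Gauss-Newton | Golub-Pereyra | Kaufman | $H^{(3)}$ |
|---|---|---|---|---|
| 10 | 0.302/20 | 0.167/13 | 0.091/10 | 0 |
| 1 | 0.707/67 | 0.667/57 | 0.500/34 | 0 |
| 0.1 | 0.953/484 | 0.952/472 | 0.909/242 | 0 |

Collecting more observations thus does not drive the classical rates to zero, and Kaufman's simplified Jacobian is faster than the exact one. If $\lambda=\ell^{-1/3}$, the estimation error and $\rho(H^{(3)})$ are both $O(\ell^{-1/6})$ in probability. Each classical method then needs, asymptotically in the iteration, of the order of $\ell^{1/3}$ steps per digit.

## 5. Discussions

We have determined all symmetric completions of the Hessian that are never slower than a Gauss-Newton iteration with rate below one. The two ends of this interval have different merits. The lower end $K-C$ has the best worst-case rate, and it is free of the noise bias that slows the classical methods when there are many linear variables. The upper end $K+C$ is the most robust choice in the interval, since for $M\succ0$ the rate is below one exactly when $0\prec D+Z\prec2M$. By Theorem 3.1 and (3.8), $H^{(3)}$ is positive definite with rate below one precisely when the Gauss-Newton rate is below one.

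The choice of completion matters only if $C\ne0$ at the solution. Suppose that $y$ is constant and that each $b_j$ enters only one column $i(j)$ of $\Phi$. Then $\partial\psi/\partial b_j=a_{i(j)}W_{i(j),j}$, and the other entries of column $j$ of $W$ vanish. Full rank of $J$ forces $a_{i(j)}\ne0$, so $W=0$ at a stationary point and all four rates coincide. This applies to both test problems of [8]. The gain from $H^{(3)}$ is to be sought where nonlinear variables are shared by several columns, as with multiple right-hand sides.

Our results are local and concern unconstrained problems. The optimality theorem covers symmetric matrices built from first order information at the current point. It does not cover nonsymmetric matrices, or methods that use earlier iterates, such as that of [3]. A practical code would need a line search or a trust region, and could use the observed reduction of $\psi$ to choose $t$ in $K+tC$. The analysis and numerical testing of such a code remain to be done.

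## References

[1] H.G. Bock, Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen, *Bonner Math. Schriften*, **183**, 1987.

[2] C.F. Borges, A full-Newton approach to separable nonlinear least squares problems and its application to discrete least squares rational approximation, *Electron. Trans. Numer. Anal.*, **35** (2009), 57-68.

[3] G. Chen, P. Xue, M. Gan, J. Chen, W. Guo and C.L.P. Chen, Variable projection algorithms: theoretical insights and a novel approach for problems with large residual, arXiv:2402.13865, 2024.

[4] C. Davis, W.M. Kahan and H.F. Weinberger, Norm-preserving dilations and their applications to optimal error bounds, *SIAM J. Numer. Anal.*, **19** (1982), 445-469.

[5] R. Fletcher, A new approach to variable metric algorithms, *Comput. J.*, **13** (1970), 317-322.

[6] G.H. Golub and V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, *SIAM J. Numer. Anal.*, **10** (1973), 413-432.

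[7] L. Kaufman, A variable projection method for solving separable nonlinear least squares problems, *BIT*, **15** (1975), 49-57.

[8] X. Liu and Y. Yuan, On the separable nonlinear least squares problems, *J. Comput. Math.*, **26** (2008), 390-403.

[9] J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, *SIAM, Philadelphia*, 2000.

[10] M.R. Osborne, Separable least squares, variable projection, and the Gauss-Newton algorithm, *Electron. Trans. Numer. Anal.*, **28** (2007), 1-15.

[11] M. Rudelson and R. Vershynin, Hanson-Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.*, **18** (2013), no. 82, 1-9.

[12] A. Ruhe and P.Å. Wedin, Algorithms for separable nonlinear least squares problems, *SIAM Rev.*, **22** (1980), 318-337.

[13] P. Shearer and A.C. Gilbert, A generalization of variable elimination for separable inverse problems beyond least squares, arXiv:1302.0441, 2013.

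[14] P. Stoica and A. Nehorai, Performance study of conditional and unconditional direction-of-arrival estimation, *IEEE Trans. Acoust. Speech Signal Process.*, **38** (1990), 1783-1795.

[15] P. Terray, Variable projection framework for the reduced-rank matrix approximation problem by weighted least-squares, arXiv:2505.03347, 2025.
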